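# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE $L_2$ ERROR OF THE POSITIVE WAVELET DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Ghorai's central limit theorem for the integrated squared error of the positive wavelet density estimator. The scaling function is compactly supported and $C^2$, and the resolution level $m$ satisfies $m\to\infty$ and $n/2^m\to\infty$. One argument, which quotes no other central limit theorem, gives asymptotic normality for every bounded density $f$. Ghorai's three limit laws, with two misprints corrected, follow when in addition $f'$ is locally absolutely continuous and $f''\in L_2$. An example shows that these three laws can fail when $f'$ has a jump.

*Key words and phrases:* Positive wavelet density estimator, integrated squared error, central limit theorem, covariance operator.

## 1. Introduction

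Suppose that a density $f$ is estimated by $\hat f_n$ from independent observations $X_1,\dots,X_n$, and let $I_n=\int(\hat f_n-f)^2dx$. Normal limits for errors of this kind were obtained by Ghorai (1980) for orthogonal series estimators, by Hall (1984) for kernel estimators, and by Zhang and Zheng (1999) for linear wavelet estimators. Kernel estimators of non-smooth densities were considered by van Es (1997).

For the positive wavelet estimator of Walter and Shen (1999), Ghorai (2003) found three limit laws, according as $2^{5m}/n$ tends to infinity, to zero or to a positive number. His proof, the only one known to us, uses fourteen lemmas. It treats a degenerate U-statistic by Hall's theorem, which rests on the martingale central limit theorem and requires two fourth-order kernel calculations. It treats a linear term by the classical central limit theorem, and it refers to the Cramér–Wold device for their joint behaviour.

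The proof below regards $n^2I_n$ as the squared norm of a random walk in $L_2$ started at $n$ times the bias. The linear term and the U-statistic then form a single martingale. The main observation is that the conditional variance of this martingale is another quadratic form in the same walk. The identity that produces the martingale therefore also controls its conditional variance, and this in turn controls its third moments. No fourth-order kernel calculation, joint convergence argument or quoted central limit theorem is needed. The limiting variances come from continuity of translation in $L_2$, with no Riemann sums, and the three cases separate only in the last line.

Asymptotic normality is obtained for every bounded $f$, provided $m\to\infty$ and $n/2^m\to\infty$. The three explicit laws also require a locally absolutely continuous $f'$ with $f''\in L_2$. This includes Ghorai's piecewise twice differentiable densities when $f$ and $f'$ are continuous at the break points, as his Taylor expansion requires. Without that continuity his statement is false in general. Remarks 3.1–3.3 compare the two statements.

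Several ingredients come from earlier work. The martingale approach is that of Hall (1984). Portnoy (1988) and Peng and Schick (2018) applied the martingale central limit theorem to squared norms of sums of vectors of growing dimension, and theirs are the closest arguments we know. An eigenvalue condition for normality of quadratic forms appears in de Jong (1987). Bounds on the norm of the covariance operator like the one used here appear in Giné and Mason (2004) and Lu (2012). The term-by-term comparison of characteristic functions is the classical method of Lindeberg and Lévy. None of these results is assumed. Apart from textbook analysis and probability, we quote only the wavelet identity (2.1).

## 2. Notations and some preliminaries

Let $\phi$ be a real orthonormal scaling function of a multiresolution analysis of $L_2(\mathbb R)$. Assume, as Ghorai (2003) does, that $\phi$ is compactly supported and at least twice continuously differentiable. Put $q(x,y)=\sum_k\phi(x-k)\phi(y-k)$. For such a $\phi$ it is standard (Meyer (1992), Section 2.6) that

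$$\int q(x,y)P(y)\,dy=P(x)\quad\text{for every polynomial $P$ of degree at most 2.}\tag{2.1}$$

Fix $0<\alpha<1$, write $N=2^m$, and define

$$\rho(x)=\sum_j\alpha^{|j|}\phi(x-j),\qquad K(x,y)=\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\sum_k\rho(x-k)\rho(y-k),$$

$$K_m(x,y)=NK(Nx,Ny),\qquad \hat f_n(x)=\frac1n\sum_{j=1}^nK_m(x,X_j).$$

The kernel is positive when $\alpha$ is close to 1, but this will not be used. The symbol $K_m$ also denotes the operator

$$K_mg(x)=\int K_m(x,y)g(y)\,dy=\int K(Nx,Nx+t)\,g(x+t/N)\,dt.\tag{2.2}$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(\mathbb R)$, and let $\|\cdot\|$ denote both its norm and the operator norm. Define

$$f_m=K_mf,\qquad b=f_m-f,\qquad \xi_j=K_m(\cdot,X_j)-f_m,$$

$$\tau=E\langle\xi_1,\xi_2\rangle^2,\qquad \nu=E\langle\xi_1,b\rangle^2.$$

The $\xi_j$ are iid centred random elements of $L_2$. Their covariance operator $\Sigma$ is the nonnegative self-adjoint operator with $\langle\Sigma g,g\rangle=E\langle\xi_1,g\rangle^2$. All these quantities depend on $m$.

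The limiting variances are expressed through

$$\tilde K(u,v)=\int K(u,w)K(w,v)\,dw,\qquad D_4=\int_0^1\!\!\int_{\mathbb R}\tilde K^2(u,v)\,dv\,du,\qquad \kappa=\frac{4\alpha}{(1-\alpha)^2}.$$

They are

$$\sigma_1^2=2D_4\int f^2dx,\qquad \sigma_3^2=\kappa^2\Big[\int (f'')^2f\,dx-\Big(\int f''f\,dx\Big)^2\Big].$$

The letter $C$ denotes constants depending only on $\phi$, $\alpha$ and $f$. Limits may be taken along a subsequence of sample sizes.

## 3. Main results

Three lemmas are stated first, and their proofs are deferred to Section 4. The following smoothness condition on a function $g$ is needed only to evaluate $\nu$.

**(S):** $g$ is continuously differentiable, $g'$ is absolutely continuous on bounded intervals, and $g''\in L_2$.

**LEMMA 3.1.** *The kernels $K$ and $\tilde K$ are symmetric and invariant under $(x,y)\mapsto(x+1,y+1)$. For some $\gamma>0$, both are bounded in absolute value by $Ce^{-\gamma|x-y|}$. For every $x$, the integral $\int K(x,x+t)\,t^p\,dt$ equals $1$, $0$, $\kappa$ for $p=0,1,2$ respectively.*

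**LEMMA 3.2.** *If $f$ is bounded, then $\|\xi_1\|^2\le CN$, $\ |\langle\xi_1,b\rangle|\le C$ and $\|\Sigma\|\le C$.*

**LEMMA 3.3.** *Let $f$ be bounded and let $m\to\infty$.*

(i) *$\tau/N\to\sigma_1^2/2$, and $\sigma_1^2>0$.*

(ii) *If $g\in L_2$ satisfies (S), then $N^2K_m(K_mg-g)\to\kappa g''/2$ in $L_2$. If $f$ satisfies (S), then $N^4\nu\to\sigma_3^2/4$.*

**THEOREM 3.1.** *Let $f$ be a bounded density, and let $m=m(n)\to\infty$ with $n/2^m\to\infty$.*

(a) *With $\delta_n^2=\sigma_1^2\,2^m/n^2+4\nu/n$,*

$$(I_n-EI_n)/\delta_n\xrightarrow{\mathcal D}\mathcal N(0,1).$$

(b) *If $f$ also satisfies (S), then*

$$\begin{aligned}
n2^{-m/2}(I_n-EI_n)&\xrightarrow{\mathcal D}\mathcal N(0,\sigma_1^2)&&\text{if }2^{5m}/n\to\infty,\\
\sqrt n\,2^{2m}(I_n-EI_n)&\xrightarrow{\mathcal D}\mathcal N(0,\sigma_3^2)&&\text{if }2^{5m}/n\to0,\\
n^{9/10}(I_n-EI_n)&\xrightarrow{\mathcal D}\mathcal N(0,\lambda^{1/5}\sigma_1^2+\lambda^{-4/5}\sigma_3^2)&&\text{if }2^{5m}/n\to\lambda\in(0,\infty).
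\end{aligned}$$

PROOF. For $0\le k\le n$ put

$$Y_k=nb+\xi_1+\dots+\xi_k,$$

so that $n^2I_n=\|Y_n\|^2$. Let $E_k$ denote expectation given $X_1,\dots,X_k$. The variables $Z_k=\langle\xi_k,Y_{k-1}\rangle$ satisfy

$$E_{k-1}Z_k=0,\qquad V_k:=E_{k-1}Z_k^2=\langle\Sigma Y_{k-1},Y_{k-1}\rangle,\qquad v_k:=EV_k=n^2\nu+(k-1)\tau.$$

Put

$$M_k=Z_1+\dots+Z_k,\qquad s^2=\sum_{k=1}^nv_k=n^3\nu+\tfrac12n(n-1)\tau,\qquad a=n+N\sqrt n.$$

Then $v_k\le2s^2/n$. By Lemma 3.3(i), $2s/(n^2\delta_n)\to1$, and for large $n$

$$a/s\le C\big(N^{-1/2}+(N/n)^{1/2}\big)\to0.\tag{3.1}$$

We may therefore assume that $n\le a\le s$.

*Step 1: one identity, used twice.* Let $T$ be a bounded self-adjoint operator. Expanding $Y_j=Y_{j-1}+\xi_j$ for $j=1,\dots,k$ gives

$$\langle TY_k,Y_k\rangle-E\langle TY_k,Y_k\rangle=2\sum_{j\le k}\langle\xi_j,TY_{j-1}\rangle+R_k(T),\tag{3.2}$$

where $R_k(T)$ is the centred sum of the iid variables $\langle T\xi_j,\xi_j\rangle$, $j\le k$. By Lemma 3.2,

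$$ER_k(T)^2\le C\|T\|^2nN^2\le C\|T\|^2a^2.$$

First take $T$ to be the identity and $k=n$. This gives $n^2(I_n-EI_n)=2M_n+O_P(a)$. By (3.1), part (a) will follow once $M_n/s\xrightarrow{\mathcal D}\mathcal N(0,1)$ is shown.

Next take $T=\Sigma$. The terms of the sum in (3.2) are martingale differences, and

$$E\langle\xi_j,\Sigma Y_{j-1}\rangle^2=E\|\Sigma^{3/2}Y_{j-1}\|^2\le\|\Sigma\|^2E\|\Sigma^{1/2}Y_{j-1}\|^2=\|\Sigma\|^2v_j.$$

Hence, for every $k\le n$,

$$E(V_k-v_k)^2\le8\|\Sigma\|^2s^2+Ca^2\le Cs^2.\tag{3.3}$$

*Step 2: third moments.* By Lemma 3.2,

$$|Z_k|\le B_k:=C\big(n+\sqrt N\,\|\xi_1+\dots+\xi_{k-1}\|\big),\qquad EB_k^2\le C(n^2+nN^2)\le Ca^2.$$

By (3.3) and $n\le s$, we have $(EV_k^2)^{1/2}\le v_k+Cs\le Cs^2/n$. Since $B_k$ depends only on $X_1,\dots,X_{k-1}$, the Cauchy–Schwarz inequality gives

$$E|Z_k|^3\le E(B_kZ_k^2)=E(B_kV_k)\le Cas^2/n.\tag{3.4}$$

*Step 3: characteristic functions.* Fix a real $t$ and put $\chi_k=Ee^{itM_k/s}$, so that $\chi_0=1$. We use $|e^{ix}-1-ix+x^2/2|\le|x|^3/6$ for real $x$, and $|e^{-y}-1+y|\le y^2/2$ for $y\ge0$. Together with (3.3) and (3.4), these give

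$$\begin{aligned}
\big|\chi_k-e^{-t^2v_k/(2s^2)}\chi_{k-1}\big|
&\le E\big|E_{k-1}e^{itZ_k/s}-e^{-t^2v_k/(2s^2)}\big|\\
&\le\frac{t^2E|V_k-v_k|}{2s^2}+\frac{|t|^3E|Z_k|^3}{6s^3}+\frac{t^4v_k^2}{8s^4}\\
&\le C(1+t^4)\Big(\frac1s+\frac a{ns}+\frac1{n^2}\Big).
\end{aligned}$$

The factors $e^{-t^2v_k/(2s^2)}$ are at most 1, and their product is $e^{-t^2/2}$. Iterating over $k=1,\dots,n$ therefore yields

$$|\chi_n-e^{-t^2/2}|\le C(1+t^4)\Big(\frac{2a}s+\frac1n\Big)\to0.$$

This proves (a).

Under (S), Lemma 3.3(ii) gives

$$\delta_n^2=\frac{\sigma_1^2N}{n^2}+\frac{\sigma_3^2+o(1)}{nN^4}.$$

Multiplying by $n^2/N$, $nN^4$ and $n^{9/5}$ respectively gives the three variances in (b). ∎

The following remarks relate part (b) to Theorem 3.1 of Ghorai (2003). They are not used in the proof.

*Remark 3.1 (the constants).* Ghorai writes $\sigma_3^2=D_8\int(f'')^2f-D_9^2(\int f''f)^2$. Here $D_8=\int_0^1J^2$ and $D_9=\int_0^1J$, with

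$$J(w)=\iint K(x,z)K(x,w)(x-z)^2\,dz\,dx.$$

Lemma 3.1 gives $J\equiv\kappa$, so his $\sigma_3^2$ equals ours.

Two misprints have been corrected. His conclusion has $2^{3m}/n$, whereas his norming sequence and his Section 2 have $2^{5m}/n$. Also, his $\sigma_1^2$ lacks the factor $\int f^2$, which appears in the proof of his Lemma 3.6 but is dropped from its statement.

*Remark 3.2 (the hypotheses).* Ghorai assumes that $f$ is piecewise twice differentiable. He also assumes that $f$ and $f''$ are bounded, Riemann integrable, piecewise Hölder continuous on some $[-L,L]$, and monotone on each tail.

If $f$ and $f'$ are continuous at the break points, these assumptions imply (S). Indeed, $f'$ is then Lipschitz. Far out on either tail $f''$ has constant sign, so $f'$ is monotone there, and its limit is 0 because $f$ is bounded. Hence $f''$ is integrable, and being bounded it lies in $L_2$. In particular, jumps of $f''$ are allowed in part (b).

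*Remark 3.3 (continuity at the break points cannot be dropped).* The density $f(x)=e^{-|x|}/2$ has piecewise second derivative $f$, so it meets the assumptions above except for continuity of $f'$ at 0. Let $h$ be smooth and compactly supported, with $\int h=0$ and $h(0)=1$. By symmetry of $K_m$ and Lemma 3.3(ii),

$$\langle N^2K_mb,h\rangle=\langle f,N^2K_m(K_mh-h)\rangle\to\frac\kappa2\langle f,h''\rangle=\frac\kappa2\big(\langle f,h\rangle-1\big).$$

The left side is the covariance of $N^2K_mb(X_1)$ and $(h/f)(X_1)$. By (4.2) below, its square is at most $N^4\nu\int h^2/f$. Thus

$$\liminf_{m\to\infty} N^4\nu\ \ge\ \frac{\kappa^2(\langle f,h\rangle-1)^2}{4\int h^2/f}.$$

Replacing $h$ by $h(\cdot/\varepsilon)$ and letting $\varepsilon\to0$ shows that $N^4\nu\to\infty$. By part (a), the second and third sequences in (b) are then not tight. Neither is the first, if $N^5/n$ tends to infinity more slowly than $N^4\nu$. For bounded densities with corners or jumps, part (a) still applies and gives the correct norming.

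## 4. Proofs of lemmas

PROOF OF LEMMA 3.1. Symmetry and invariance follow from the definitions. Since $\phi$ is bounded with compact support, $|\rho(x)|\le C\alpha^{|x|}$. Moreover,

$$|x-k|+|y-k|\ge\tfrac12|x-y|+\tfrac12|x-k|.$$

Summing over $k$ gives $|K(x,y)|\le C\alpha^{|x-y|/2}$. The same argument with an integral in place of the sum gives $|\tilde K(x,y)|\le C\alpha^{|x-y|/4}$.

The weights $w_j=\alpha^{|j|}(1-\alpha)/(1+\alpha)$ form a probability distribution on the integers with mean 0 and variance $2\alpha/(1-\alpha)^2=\kappa/2$. In terms of them,

$$K(x,y)=\sum_{j,l}w_jw_l\,q(x-j,y-l).$$

The kernel $q$ is bounded and vanishes outside a strip around the diagonal, so we may integrate term by term. By (2.1), for $p=0,1,2$,

$$\int K(x,y)(y-x)^p\,dy=\sum_{j,l}w_jw_l\,(l-j)^p,$$

which equals $1$, $0$ and $\kappa$ respectively. ∎

PROOF OF LEMMA 3.2. The bound on $K$, together with (2.2) and Minkowski's integral inequality, gives

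$$\|K_m(\cdot,y)\|^2\le CN,\qquad\|K_mg\|_\infty\le C\|g\|_\infty,\qquad\|K_mg\|\le C\|g\|.\tag{4.1}$$

Since $\|f\|^2\le\|f\|_\infty$, it follows that $\|\xi_1\|^2\le CN$. By symmetry of $K_m$, for $g\in L_2$,

$$\langle\xi_1,g\rangle=K_mg(X_1)-EK_mg(X_1).\tag{4.2}$$

Therefore $|\langle\xi_1,b\rangle|\le2\|K_mb\|_\infty\le C$ and $\langle\Sigma g,g\rangle\le\|f\|_\infty\|K_mg\|^2\le C\|g\|^2$. ∎

PROOF OF LEMMA 3.3. For $g\in L_2$ put

$$\omega_N(g)=\int(1+t^2)e^{-\gamma|t|}\sup_{|z|\le|t|/N}\|g(\cdot+z)-g\|\,dt.$$

Translation is continuous in $L_2$, so $\omega_N(g)\to0$ by dominated convergence.

(i) We have

$$\langle\xi_1,\xi_2\rangle=N\tilde K(NX_1,NX_2)-K_mf_m(X_1)-K_mf_m(X_2)+\|f_m\|^2.$$

By (4.1), the last three terms are bounded uniformly in $m$. By the triangle inequality in mean square, it is enough to find the limit of

$$N^{-1}E\big[N\tilde K(NX_1,NX_2)\big]^2=\iint\tilde K^2(Nx,Nx+t)f(x)f(x+t/N)\,dx\,dt.$$

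By the Cauchy–Schwarz inequality, replacing $f(x+t/N)$ by $f(x)$ changes this by at most $C\|f\|\,\omega_N(f)$. What remains is $\int f^2(x)Q(Nx)\,dx$, where $Q(u)=\int\tilde K^2(u,v)\,dv$. The function $Q$ is bounded and has period 1 and mean $D_4$.

For every integrable $h$ we have $\int h(x)Q(Nx)\,dx\to D_4\int h$. This is Fejér's lemma: it is clear for indicators of bounded intervals, and it extends because step functions are dense in $L_1$. Taking $h=f^2$ gives the stated limit. Finally, $D_4>0$ because $\int\tilde K(u,v)\,dv=1$ for every $u$.

(ii) Insert Taylor's formula with integral remainder into (2.2). The three moments in Lemma 3.1 give, for almost every $x$,

$$N^2(K_mg-g)(x)-\frac\kappa2g''(x)=\int\!\!\int_0^1K(Nx,Nx+t)\,t^2(1-u)\big[g''(x+ut/N)-g''(x)\big]\,du\,dt.$$

By Minkowski's integral inequality, the $L_2$ norm of the right side is at most $C\omega_N(g'')$. In the same way, (2.2) gives $\|K_mg''-g''\|\le C\omega_N(g'')$. These two bounds and (4.1) show that

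$$N^2K_m(K_mg-g)\to\kappa g''/2\quad\text{in }L_2.$$

Now take $g=f$. Since $f$ is bounded, $N^2K_mb(X_1)\to\kappa f''(X_1)/2$ in mean square. By (4.2),

$$N^4\nu=\operatorname{Var}\big(N^2K_mb(X_1)\big)\to\frac{\kappa^2}4\operatorname{Var}f''(X_1)=\frac{\sigma_3^2}4.\qquad∎$$
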